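# Minimax Theory for Gaussian Mixtures with Sparse Mean Separation and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the means of two isotropic Gaussians differ in only $s$ of $d$ coordinates, the sample size $n$ needed to cluster their mixture grows logarithmically in $d$. We determine how much of this survives when the common covariance is unknown and arbitrary. For small Mahalanobis separation $\lambda$, the problem is governed by the effective sample size $n(1-d/n)^4$. When this is large compared with $s\log(ed/s)/\lambda^8$, the minimax clustering loss follows the arcsine law $\pi^{-1}\arcsin\sqrt{d/n}$, whatever the sparsity. When it is small, the advantage of every method over guessing collapses, and the mixture cannot be told from a single Gaussian. For fixed separation, the transition occurs when $n-d$ is of order $d^{3/4}(s\log(ed/s))^{1/4}$.

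## 1 Introduction

Feature selection is the usual remedy for clustering in high dimensions. Azizyan, Singh and Wasserman (2013), henceforth ASW, gave it a minimax justification. For two Gaussians with covariance $\sigma^2I$, they showed that features whose means agree across clusters cost only a logarithmic factor in sample size. Their estimator screens the features and then clusters on those that remain. They left general covariances open, and suggested that two-stage methods might fail there.

To see what changes, suppose that one gene separates two groups of patients, but its measurement is contaminated by batch effects shared with thousands of other genes. Those genes are irrelevant in the sense of ASW, yet the optimal clustering uses them to remove the contamination. We could regress the relevant gene on the others. When $d$ is comparable to $n$, however, the regression also removes much of the evidence that there are two groups. We also do not know which gene to regress.

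We quantify these effects. We keep the loss, the definition of relevance and the small separation regime of ASW, and drop only isotropy. Our contributions are as follows.

- We locate the critical sample size up to constants. With $k=s\log(ed/s)$, it is given by
$$n-d\asymp \frac{d^{3/4}k^{1/4}}{\lambda^2}+\frac{k}{\lambda^8}.$$
The lower bound rests on an exact second moment formula for random projections of product measures.
- Well above this size, we show that the minimax loss is $\pi^{-1}\arcsin\sqrt{d/n}$, up to a vanishing term and a factor $e^{-\lambda^2/8}$.
- We show that the sample complexity for a small constant loss is $d+k/\lambda^8$, even for well-conditioned covariances. No method that discards half of the features is consistent.

**Related Work.** Verzelen and Arias-Castro (2017) is the closest earlier work. They study detection and variable selection for a sparse mean difference $\Delta$ and unknown covariance $\Sigma$. They obtain the detection rate $(k/n)^{1/4}$ for the signal strength $\|\Delta\|^4/\Delta^T\Sigma\Delta$, which can be arbitrarily smaller than $\Delta^T\Sigma^{-1}\Delta$. For the Mahalanobis distance they prove exponentially large lower bounds in high dimension. They do not analyze the clustering loss. We borrow their family of mixtures with identity covariance, and the idea of optimizing a normality statistic over sparse directions.

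Azizyan, Singh and Wasserman (2015) and Cai, Ma and Zhang (2019) obtain logarithmic dependence on $d$ by assuming instead that $\Sigma^{-1}\Delta$ is sparse. Without sparsity, Davis, Díaz and Wang (2021) attain the Bayes error exponent when the separation diverges and $n\gg d\log n$. We use their canonical form. Huang and Gu (2025) show that unknown covariances can make the Bayes error unattainable in high dimension.

Several phenomena behind our results are known. Correlated features with equal means can improve a linear rule (Mai, Zou and Yuan, 2012; Cai and Zhang, 2016). The factor $1-d/n$ is classical for Fisher's supervised discriminant (Raudys and Young, 2004). Random projections and high-dimensional least squares residuals tend to look Gaussian (Diaconis and Freedman, 1984; Mammen, 1996; Reeves, 2017). To our knowledge, neither the minimax loss nor the critical sample size has been determined for the class studied here.

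## 2 Problem Setup

We observe i.i.d. points $X_1,\dots,X_n\in\mathbb R^d$, $d\ge2$, from
$$P_\theta=\tfrac12\mathcal N(\mu_1,\Sigma)+\tfrac12\mathcal N(\mu_2,\Sigma),$$
where all of $\theta=(\mu_1,\mu_2,\Sigma)$ is unknown. Let $\lambda_\theta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$ and
$$\Theta_{\lambda,s}=\{\theta:\ \Sigma\succ0,\ \lambda_\theta\ge\lambda,\ \|\mu_1-\mu_2\|_0\le s\},\qquad 1\le s\le d.$$
Our $\lambda$ corresponds to $\lambda/\sigma$ in ASW. **Throughout, $0<\lambda\le0.2$**, as in their lower bounds.

Let $\mu_0=(\mu_1+\mu_2)/2$. The Bayes rule is $F_\theta(x)=\operatorname{sign}((\mu_1-\mu_2)^T\Sigma^{-1}(x-\mu_0))$. The loss of a clustering $F:\mathbb R^d\to\{\pm1\}$ and the minimax risk are
$$L_\theta(F)=\min_\pm P_\theta(F\ne\pm F_\theta)=\tfrac12-\tfrac12|\mathbb E_\theta FF_\theta|,\qquad R_n=\inf_{\widehat F_n}\sup_{\theta\in\Theta_{\lambda,s}}\mathbb E_\theta L_\theta(\widehat F_n).$$
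Put $k=s\log(ed/s)$, so that $1\le k\le d$. For $n>d$, put
$$m=n-d,\qquad \epsilon=\frac mn,\qquad \delta=\frac1{\lambda^4}\sqrt{\frac{k}{n\epsilon^4}}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $s_{\min}$ for the smallest singular value.

Let $\nu_\eta=\frac12\mathcal N(\sqrt\eta,1-\eta)+\frac12\mathcal N(-\sqrt\eta,1-\eta)$. A variable $Y\sim\nu_\eta$ satisfies $\mathbb EY^2=1$, $\mathbb EY^4\le3$ and $\mathbb Ee^{aY}\le e^{a^2/2}$. Whitening by $\Sigma$, rotating, and rescaling the first coordinate gives the canonical form
$$X=\mu_0+A\binom Yw,\qquad Y\sim\nu_\eta,\quad w\sim\mathcal N(0,I_{d-1}),\quad \eta=\frac{\lambda_\theta^2}{4+\lambda_\theta^2}.\tag{1}$$
Here $Y$ and $w$ are independent, $A$ is invertible, $Ae_1$ is a positive multiple of $\mu_1-\mu_2$, and $F_\theta(X)=\operatorname{sign}Y$.

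## 3 Minimax Bounds

### 3.1 Above the critical sample size

Let $\widehat\mu_n$ and $\widehat\Sigma_n$ be the empirical mean and covariance. For a candidate mean difference $v\neq0$, define
$$z_v(x)=\frac{v^T\widehat\Sigma_n^{-1}(x-\widehat\mu_n)}{(v^T\widehat\Sigma_n^{-1}v)^{1/2}},\qquad T(v)=\frac1n\sum_{i=1}^n\cos z_v(X_i).$$
Let $\widehat v$ minimize $T$ over $s$-sparse unit vectors, with ties broken using only the centered data. This selects the relevant features and the clustering together. The vector $\widehat v$ is sparse, but $z_{\widehat v}$ uses every feature.

**Theorem 1 (Upper bound).** *Let $\widehat F_n=\operatorname{sign}z_{\widehat v}$. For every $n>d$,*
$$\sup_{\theta\in\Theta_{\lambda,s}}\mathbb E_\theta L_\theta(\widehat F_n)\le\frac1\pi\arcsin\sqrt{\frac dn}+C\sqrt\epsilon\,\delta .$$

**Theorem 2 (Lower bound).** *For every $n>d$ and $s\ge1$,*
$$R_n\ge\frac1\pi\arctan\left(e^{-\lambda^2/8}\sqrt{\frac d{n-d}}\right)-\frac{C\sqrt n}{n-d}.$$

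We have $\arctan\sqrt{d/m}=\arcsin\sqrt{d/n}$ and $\sqrt n/m\le\sqrt\epsilon\,\delta$. By concavity of the arctangent, the two leading terms differ by a factor of at most $e^{\lambda^2/8}<1.006$. The same holds for the advantage over guessing:
$$\frac1\pi\arcsin\sqrt\epsilon-C\sqrt\epsilon\,\delta\ \le\ \frac12-R_n\ \le\ \frac{e^{\lambda^2/8}}\pi\arcsin\sqrt\epsilon+C\sqrt\epsilon\,\delta.\tag{2}$$
The bounds therefore remain informative as $d/n\to1$, provided $\delta$ is small. The next result shows that the second term of Theorem 1 is also needed.

**Theorem 3 (Lower bound).** *For $s\ge2$ and every $n$,*
$$R_n\ge c\min\left\{1,\ \sqrt{\frac dn}+\frac1{\lambda^4}\sqrt{\frac kn}\right\}.$$
*This remains true if $\Sigma$ is required to have condition number at most $2$.*

Theorem 1 matches this rate when $n\ge2d$, and the bound $R_n\le1/2$ matches it otherwise. The sample complexity for a small constant loss is thus
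$$n\asymp d+\frac{s\log(ed/s)}{\lambda^8}.$$
Without sparsity it is $d/\lambda^8$. Sparsity separates the cost of the dimension from the cost of weak separation, but the dependence on $d$ stays linear.

### 3.2 Below the critical sample size

Our main lower bound shows that the requirement that $\delta$ be small cannot be relaxed, including its fourth power of $\epsilon$.

**Theorem 4 (Lower bound).** *There is an absolute constant $C_0$ such that, if $n>d$ and $\delta\ge C_0$, then*
$$R_n\ge\frac12-\frac{C\sqrt\epsilon}{\min(d,n-d)^{1/8}}.$$
*If $n\le d-3$, then $R_n=1/2$.*

By (2), the advantage is of order $\sqrt\epsilon$ when $\delta\le c$. It therefore drops by a polynomial factor as $\delta$ moves between two constants. Solving $\delta\asymp1$ for $n-d$ gives the critical sample size stated in the introduction. The same threshold governs detection.

**Corollary 1.** *Let $n>d$, and test the hypothesis that the data come from some nondegenerate Gaussian against $\theta\in\Theta_{\lambda,s}$. If $\delta\ge C_0$, the worst-case type I and type II errors of any test sum to at least $0.9$. If $\delta\le c$, a test based on $T(\widehat v)$ makes this sum at most $0.1$.*

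The detection rate in Mahalanobis distance is thus $\lambda^2\asymp\frac n{n-d}(k/n)^{1/4}$, whenever this quantity is below a small constant.

### 3.3 Two-stage methods

The following example quantifies the known fact that features with equal means can matter. It applies however the retained features are chosen, and at every sample size.

**Proposition 1.** *For every $\kappa>1$ there is $\theta\in\Theta_{\lambda,1}$, with $\Sigma$ of condition number $\kappa$, such that every clustering $F$ that ignores $j$ of the features has*
$$L_\theta(F)\ge\frac1\pi\arctan\left(e^{-\lambda^2/8}\,\frac{\kappa-1}{2\sqrt\kappa}\sqrt{\frac jd}\right).$$

For $\kappa=3$, discarding half of the features forces a loss above $0.12$. Over the whole class, always discarding at least one feature forces worst-case risk $1/2$.

## 4 Proofs of the Lower Bounds

All the lower bounds contaminate the relevant features with linear combinations of the others. For Theorem 4, the contamination leaves only a random projection of each candidate feature visible. Proposition 3 computes the second moment of the resulting likelihood ratio, and Proposition 4 bounds it. We use the following standard facts.

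**Lemma 1.**

(a) *For $2\le s\le d$ there are $J\ge2$ unit vectors $\xi_i\in\mathbb R^{d-1}$, each $(s-1)$-sparse, at pairwise distances at least $1/2$, with $\log J\ge ck$.*

(b) *If probability measures $P_1,\dots,P_J$, $J\ge2$, satisfy $\mathrm{KL}(P_i,P_1)\le\frac12\log J$, then $\min_iP_i(E_i)\le0.85$ for any disjoint events $E_i$.*

(c) *An $a\times b$ standard Gaussian matrix with $a\ge b$ has $s_{\min}\ge\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$.*

(d) *A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$.*

Part (a) follows from Massart (2007, Lemma 4.10) with sparsity $\min(s-1,\lfloor(d-1)/4\rfloor)$; for $d\le4$, take $\pm e_1$. Part (b) is Birgé's inequality (Massart, 2007, Corollary 2.18). Part (c) is in Davidson and Szarek (2001), and (d) is in Marchal and Arbel (2017).

In this section $\eta=\lambda^2/(4+\lambda^2)\le0.01$ and $c_\lambda=e^{-\lambda^2/8}$. We use two families, both with separation exactly $\lambda$.

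- For $a\in\mathbb R^{d-1}$, let $P^a$ be the law of $(V+a^Tw,\,w)$, where $V\sim\frac12\mathcal N(\frac\lambda2,1)+\frac12\mathcal N(-\frac\lambda2,1)$ and $w\sim\mathcal N(0,I_{d-1})$ are independent. Only the first feature is relevant, and the Bayes rule is $\operatorname{sign}V$.
- For a unit vector $v$, let $P_v=\frac12\mathcal N(\sqrt\eta v,I-\eta vv^T)+\frac12\mathcal N(-\sqrt\eta v,I-\eta vv^T)$. The Bayes rule is $\operatorname{sign}(v^Tx)$. The density with respect to the standard Gaussian is $h(v^Tx)$, where $h=d\nu_\eta/d\mathcal N(0,1)$.

Define $g(z)=e^{-z^2/2}\cosh z$. Its Taylor coefficients are dominated by those of $e^{z^2}$, and its quadratic term vanishes. Since $\mathbb Ee^{zY-z^2/2}=g(\sqrt\eta z)$, we have
$$g(z)=1+\sum_{j\ge2}g_jz^{2j},\qquad |g_j|\le\frac1{j!},\qquad h=1+\sum_{j\ge2}g_j\eta^j\mathrm{He}_{2j},\tag{3}$$
where $\mathrm{He}_j$ are the monic Hermite polynomials. We also note that the sign function times a Gaussian density of variance at least $0.99$ has total variation at most $4/\sqrt{1.98\pi}<2$.

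**Proposition 2.** *Let $Z\sim\mathcal N(0,1)$ be independent of $V$. For $\sigma>0$ and measurable $f:\mathbb R\to[-1,1]$,*
$$|\mathbb Ef(V+\sigma Z)\operatorname{sign}V|\le1-\tfrac2\pi\arctan(c_\lambda\sigma).$$

*Proof.* By symmetry, $\mathbb E[\operatorname{sign}V\mid V+\sigma Z=x]$ has the sign of $x$. The left side is therefore largest for $f=\operatorname{sign}$, where it equals $1-2\mathbb E\Phi(-|V|/\sigma)$.

The ratio of the density of $V$ to that of $Z/c_\lambda$ is $\cosh(\lambda x/2)e^{-(1-c_\lambda^2)x^2/2}$. Its logarithm is concave in $x^2$ and vanishes at zero. So the ratio is at least one on a symmetric interval and less than one outside it, and $|V|$ is stochastically smaller than $|Z|/c_\lambda$. Hence
$$\mathbb E\Phi(-|V|/\sigma)\ge\mathbb E\Phi(-|Z|/(c_\lambda\sigma))=\pi^{-1}\arctan(c_\lambda\sigma).\qquad\square$$

*Proof of Proposition 1.* Take $P^a$ with all entries of $a$ equal and $\|a\|=t=(\kappa-1)/(2\sqrt\kappa)$. If $F$ ignores the first feature, its loss is $1/2$. Otherwise, condition on the retained coordinates of $w$ and apply Proposition 2 with $\sigma^2=t^2j/(d-1)$. Dividing the first feature by $\sqrt{1+t^2}$ does not affect this argument. It makes the extreme eigenvalues of $\Sigma$ equal to $1\pm t/\sqrt{1+t^2}$, whose ratio is $\kappa$. $\square$

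*Proof of Theorem 2.* Use $P^a$ with the prior $a\sim\mathcal N(0,\gamma I)$, and reveal the component labels of the sample. Let $W$ be the $n\times(d-1)$ matrix of irrelevant features. The posterior of $a$ is Gaussian with covariance $\Psi=(W^TW+I/\gamma)^{-1}$.

Fix the data and a clustering $F$, and let $f(a)=\mathbb E[F(V+a^Tw,w)\operatorname{sign}V]$, so that the loss is $\frac12-\frac12|f(a)|$. By Proposition 2, applied conditionally on $w$, the posterior mean of $f$ has absolute value at most
$$1-\tfrac2\pi\mathbb E_w\arctan\big(c_\lambda\sqrt{w^T\Psi w}\big).$$
The total variation bound above gives $|f(a)-f(a')|\le2\mathbb E|(a-a')^Tw|\le2\|a-a'\|$. By the Gaussian Poincaré inequality, the posterior standard deviation of $f$ is at most $\min(1,2/s_{\min}(W))$. By Lemma 1(c), this has expectation at most $8\sqrt n/m+e^{-m^2/(32n)}\le C\sqrt n/m$.

As $\gamma\to\infty$, $w^T\Psi w$ increases to $w^T(W^TW)^{-1}w$. This is distributed as a ratio $\chi^2_{d-1}/\chi^2_{m+2}$ of independent variables. Thus
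$$R_n\ge\frac1\pi\mathbb E\arctan\frac{c_\lambda\chi_{d-1}}{\chi_{m+2}}-\frac{C\sqrt n}m .$$
The point $(\chi_{m+2},c_\lambda\chi_{d-1})$ is at expected distance at most $C$ from $(\sqrt m,c_\lambda\sqrt d)$, whose norm is at least $c_\lambda\sqrt n$. Their polar angles therefore differ by at most $C/\sqrt n$ in expectation. $\square$

*Proof of Theorem 3.* Revealing the label shows that $\mathrm{KL}(P^a,P^{a'})\le\|a-a'\|^2/2$. For the second family, with norms taken under the standard Gaussian,
$$\|\mathrm{He}_{2j}(v^Tx)-\mathrm{He}_{2j}(v'^Tx)\|_2^2=2(2j)!\,(1-(v^Tv')^{2j})\le2j(2j)!\,\|v-v'\|^2 .$$
By hypercontractivity, the $L^4$ norm of a polynomial of degree $2j$ is at most $3^j$ times its $L^2$ norm. So (3) gives
$$\|h(v^Tx)-h(v'^Tx)\|_4\le\sum_{j\ge2}\sqrt{2j}\,(6\eta)^j\|v-v'\|\le C\eta^2\|v-v'\|.$$
Also $h(t)\ge e^{-\eta(1+t^2)}$, so $\|1/h\|_2\le C$. Bounding KL by $\chi^2$ and using Cauchy–Schwarz yields $\mathrm{KL}(P_v,P_{v'})\le C\lambda^8\|v-v'\|^2$.

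Now take two members $\theta,\theta'$ of one family, with $\|a\|\le0.1$ in the first. Their Bayes boundaries are hyperplanes through the origin, at some angle $\beta\le\pi/2$. Their densities relative to $\mathcal N(0,I)$ depend only on the projection onto a subspace of dimension at most three containing both normals, and are at least $c$ on its unit ball. For either choice of signs, the two rules disagree on a double wedge of opening at least $\beta$. Hence
$$L_\theta(F)+L_{\theta'}(F)\ge c\beta\quad\text{for every }F.$$

Apply this to two packings from Lemma 1(a):

- $v_i=(\sqrt{1-t^2},\,t\xi_i)$, with $t=c_1\min(1,\lambda^{-4}\sqrt{k/n})$;
- $a_i=t\xi_i$, with $t=c_1\min(1,\sqrt{d/n})$, using the packing for $s=d$.

In each case the pairwise angles are at least $t/3$, so the events $\{L_{\theta_i}(\widehat F_n)<ct\}$ are disjoint. For small $c_1$, the $n$-sample divergences are at most $\frac12\log J$ and the condition numbers are at most $2$. Lemma 1(b) then gives risk at least $ct$ for each packing. $\square$

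We turn to Theorem 4. For $f$ square integrable under a standard Gaussian vector $G$, the transform of Bargmann (1961) is
$$\mathcal Bf(z)=\mathbb E[f(G)e^{z^TG-z^Tz/2}],$$
defined for complex vectors $z$. It sends $\mathrm{He}_\alpha$ to the monomial $z^\alpha$.

**Proposition 3.** *Let $N\ge2$, and let $Q\in\mathbb R^{N\times r}$ have orthonormal columns spanning a uniformly random subspace. Let $K$ be the upper left $2\times2$ block of $\Pi=QQ^T$. For $f_1,\dots,f_N\in L^2(\phi)$, put*
$$\ell(x)=\mathbb E\Big[\prod_if_i(G_i)\ \Big|\ Q,\ Q^TG=x\Big].$$
*Let $x,x'$ be standard Gaussian vectors in $\mathbb R^r$, jointly Gaussian with cross-covariance $\rho I$, $0\le\rho\le1$, and independent of $Q$. Then*
$$\mathbb E\,\ell(x)\ell(x')=\mathbb E\prod_{i=1}^N\mathbb E\big[|\mathcal Bf_i(\omega)|^2\mid K\big],$$
*where $\omega=\omega_1+\mathrm i\omega_2$ and $(\omega_1,\omega_2)\sim\mathcal N(0,\rho K/2)$ given $K$.*

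*Proof.* Let $\zeta\in\mathbb C^r$ have independent $\mathcal N(0,1/2)$ real and imaginary parts. The monomials $\zeta^\alpha$ are orthogonal with squared norms $\alpha!$. Expanding $\ell$ in Hermite polynomials therefore gives
$$\mathbb E[\ell(x)\ell(x')\mid Q]=\mathbb E\big[|\mathcal B\ell(\sqrt\rho\,\zeta)|^2\mid Q\big].$$
By the definition of $\ell$, we have $\mathcal B\ell(z)=\prod_i\mathcal Bf_i((Qz)_i)$.

The real and imaginary parts of $\sqrt2\,Q\zeta$ have the law of the columns of $\Pi Z$, where $Z$ is an $N\times2$ standard Gaussian matrix. We claim that $\Pi Z$ has the law of $ZK^{1/2}$. At $M\in\mathbb R^{N\times2}$, their characteristic functions are
$$\mathbb Ee^{-\operatorname{tr}(M^T\Pi M)/2}\qquad\text{and}\qquad\mathbb Ee^{-\operatorname{tr}(M^TMK)/2}.$$
Write $M=O(M^TM)^{1/2}$ with $O^TO=I_2$. Then $O^T\Pi O$ has the law of $K$, which proves the claim. Given $K$, the rows of $ZK^{1/2}$ are independent, so the expectation factorizes. $\square$

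Let $\Delta_K$ be the largest value of $|u^TKu-r/N|$ over $u\in\{e_1,e_2,(e_1\pm e_2)/\sqrt2\}$. Each $u^TKu$ is $\mathrm{Beta}(r/2,(N-r)/2)$, or equals $1$ if $r=N$. Lemma 1(d) gives $\mathbb P(N\Delta_K^2>t)\le8e^{-t}$. Together with the moments of the Beta law, this gives
$$\mathbb Ee^{\alpha N\Delta_K^2}\le1+\frac{8\alpha}{1-\alpha}\quad(0<\alpha<1),\qquad\mathbb E(\operatorname{tr}K)^4\le C(r/N)^4.\tag{4}$$

**Proposition 4.** *Let $h_*(t)=\operatorname{sign}(t)h(t)$. Put $\psi=\mathbb E[|\mathcal Bh(\omega)|^2\mid K]$ and $\psi_*=\mathbb E[|\mathcal Bh_*(\omega)|^2\mid K]$. Then*
$$\log\psi\le2312\,\eta^4(r/N)^4\rho^2+0.002\,\Delta_K^2,\qquad\psi_*\le C\rho\operatorname{tr}K.$$

*Proof.* Condition on $K$ and let $z=\sqrt\eta\,\omega$, so that $\mathcal Bh(\omega)=g(z)$. Put
$$\tau=\mathbb E|z|^2=\tfrac12\eta\rho\operatorname{tr}K,\qquad \tau'=\mathbb Ez^2=\tfrac12\eta\rho(K_{11}-K_{22}+2\mathrm iK_{12}).$$
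Then $|\tau'|\le\tau\le0.01$. Wick's formula gives $\mathbb Ez^{2j}=(2j-1)!!\,\tau'^j$ and $\mathbb E|z|^{4j}\le(4j-1)!!\,\tau^{2j}\le16^j(j!)^2\tau^{2j}$. By (3),
$$|\mathbb Eg(z)-1|\le\sum_{j\ge2}(2|\tau'|)^j\le4.5|\tau'|^2,\qquad\|g(z)-1\|_2\le\sum_{j\ge2}(4\tau)^j\le17\tau^2.$$
Since $|g|^2=1+2\operatorname{Re}(g-1)+|g-1|^2$, we get $\psi\le1+9|\tau'|^2+289\tau^4$. The first claim follows from
$$|\tau'|^2\le2\eta^2\Delta_K^2,\qquad\tau^4\le8\eta^4\rho^4\big((r/N)^4+\Delta_K^4\big),\qquad\Delta_K\le1.$$

For the second claim, $\mathcal Bh_*(\omega)=e^{-\omega^2/2}\mathbb E_Y\sinh(\omega|Y|)$. We have $|\sinh(\omega t)|\le|\omega t|\cosh(\omega_1t)$, and Cauchy–Schwarz gives $\mathbb E_Y|Y|\cosh(\omega_1Y)\le e^{\omega_1^2}$. Hence $|\mathcal Bh_*(\omega)|^2\le|\omega|^2e^{|\omega|^2}$. This proves the claim when $\rho\operatorname{tr}K\le1/2$, because $|\omega|^2$ is stochastically smaller than $\frac12\rho\operatorname{tr}K\cdot\chi_2^2$.

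In the remaining case it suffices to show $\psi_*\le8$. The function $h(t)\phi(t)e^{\omega_1t-\omega_1^2/2}$ is a nonnegative combination of two Gaussian densities of variance $1-\eta$, with total weight at most one. Its product with $\operatorname{sign}t$ has $L^1$ norm at most $1$ and total variation at most $2$. Bounding the Fourier transform of this product gives
$$|\mathcal Bh_*(\omega)|^2\le e^{\omega_2^2}\min(1,4/\omega_2^2).$$
If $\operatorname{Var}\omega_2\le1/4$, the expectation is at most $\sqrt2$. Otherwise $1/4<\operatorname{Var}\omega_2\le1/2$, so the density of $\omega_2$ at $t$ is at most $e^{-t^2}$. The expectation is then at most $\int\min(1,4/t^2)\,dt=8$. $\square$

*Proof of Theorem 4.* Assume first that $n>d$ and $\delta\ge C_0\ge1$.

**The prior.** Put
$$D=\min(d,m),\qquad s'=\min(s,D),\qquad B=\lfloor D/s'\rfloor,\qquad k'=s'\log(1+B).$$
Form $s'$ disjoint blocks of size $B$ in $\{1,\dots,D\}$. Draw $v\in\mathbb R^D$ by placing one entry $\pm1/\sqrt{s'}$ in each block, with independent uniform positions and signs. Draw $M\in\mathbb R^{(d-D)\times D}$ with independent $\mathcal N(0,\gamma)$ entries. The observations are
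$$X=(u+M^Tw,\ w),\qquad u\sim P_v,\quad w\sim\mathcal N(0,I_{d-D})\ \text{independent}.$$
This mixture has mean difference $2\sqrt\eta(v,0)$, separation $\lambda$, and Bayes rule $\operatorname{sign}(v^Tu)$.

Let $\Lambda=n\epsilon^4\lambda^8=k/\delta^2$. We claim that $\Lambda\le4k'/\delta$. If $D\ge\sqrt{sd}$, then $s'=s$ and $1+B\ge\max(2,\sqrt{d/s})$, so $k\le4k'$. Otherwise $D=m<\sqrt{sd}$, so $m^2/n\le s'$. Since $\lambda^4\epsilon^2=\sqrt{k/n}/\delta\le1/\delta$, we then have $\Lambda=\lambda^8\epsilon^2m^2/n\le s'/\delta\le2k'/\delta$.

Let $\rho=|v^Tv'|$ for two independent draws. Then $s'v^Tv'$ is a sum of $s'$ independent symmetric variables $\sigma_j\in\{0,\pm1\}$, each with $\mathbb Ee^{\sigma_j^2\log(1+B)}=2$. By the bound for sums of sub-Gaussian variables (Vershynin, 2018, Proposition 2.6.1), $\mathbb Ee^{ck'\rho^2}\le2$. For large $C_0$, Jensen's inequality gives the first of the bounds
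$$\mathbb Ee^{4624\Lambda\rho^2}\le1.01,\qquad\mathbb E\rho^4\le\mathbb E\rho^2=\frac1{s'B}\le\frac2D.\tag{5}$$

**Reduction to a projection.** Add two fresh observations and put $N=n+2$. The data matrix is $[\,U+WM,\ W\,]$, where $U$ and $W$ have rows $u_i^T$ and $w_i^T$. Let $S=F_\theta(X_{n+1})F_\theta(X_{n+2})$. Squaring removes the minimum over labelings in the loss:
$$\mathbb E\big(1-2L_\theta(\widehat F_n)\big)^2=\mathbb E\big[\widehat F_n(X_{n+1})\widehat F_n(X_{n+2})\,S\big].\tag{6}$$

Let $Q_0$ and $Q$ be orthonormal bases of the column space of $W$ and of its complement. The complement is uniformly distributed and has dimension $r=m+D+2\le4m$. The data are equivalent to
$$\big(W,\ \ Q^TU,\ \ Q_0^TU+Q_0^TWM\big).$$
Given $(W,U,v)$, the last block is a nondegenerate Gaussian with covariance proportional to $\gamma$. Deleting its mean $Q_0^TU$ changes its law by $o(1)$ in total variation as $\gamma\to\infty$. After this deletion the block is independent of $(U,v)$ given $W$. By dominated convergence, (6) is at most $\mathcal I+o(1)$ uniformly over estimators, where
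$$\mathcal I=\mathbb E\big|\mathbb E[S\mid W,Q^TU]\big|.$$
Hence $1-2R_n\le\sqrt{\mathcal I}$.

If $n\le d-3$, run this reduction with $D=1$. Then $W$ has rank $N$, so $r=0$ and $\mathcal I=|\mathbb ES|=0$. This proves the last assertion of the theorem.

**The second moment.** Define $\ell$ as in Proposition 3, with $f_1=\dots=f_n=h$ and $f_{n+1}=f_{n+2}=h_*$. Given $(W,v)$, the signed measure $\mathbb E[S\,\mathbf 1\{Q^TU\in\cdot\}]$ has density $\Gamma\mapsto\ell(\Gamma v)$ with respect to the law of an $r\times D$ standard Gaussian matrix $\Gamma$. Thus $\mathcal I=\mathbb E_{W,\Gamma}|\mathbb E_v\ell(\Gamma v)|$.

The function $\ell$ is even, so the sign of $v^Tv'$ does not matter. By Cauchy–Schwarz and Proposition 3,
$$\mathcal I^2\le\mathbb E\,\ell(\Gamma v)\ell(\Gamma v')=\mathbb E[\psi^n\psi_*^2].$$
Since $\eta\le\lambda^2/4$ and $r\le4m$, we have $N\eta^4(r/N)^4\le\Lambda$. Proposition 4 now gives
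$$\mathcal I^2\le C\,\mathbb E\big[\rho^2e^{2312\Lambda\rho^2}\big]\ \mathbb E\big[(\operatorname{tr}K)^2e^{0.002N\Delta_K^2}\big]\le\frac{C\epsilon^2}{\sqrt D}.$$
The last step applies Cauchy–Schwarz to each factor and uses (5) and (4). Taking fourth roots completes the proof. $\square$

*Proof of the lower bound in Corollary 1.* Use the same prior under the alternative. Under the null, keep $M$ and take $u$ standard Gaussian. Repeat the reduction with $N=n$ and all $f_i=h$. The two laws of $(W,Q^TU)$ satisfy
$$1+\chi^2=\mathbb E\psi^n\le1.01\times1.02<1.04,$$
by Proposition 4, (4) and (5). Their total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$. $\square$

## 5 Proofs of the Upper Bounds

Proposition 5 bounds the loss of a hyperplane by its angle. Proposition 6 describes the statistic $T$, and Proposition 7 shows that its minimizer behaves almost as if the mean difference were known. In this section $\eta$ is the value in (1) for the true parameter, so $\lambda^2/5\le\eta<1$.

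**Lemma 2** (Vershynin, 2018, Theorems 5.2.7 and 8.1.6).

(a) *If $O$ is uniform on $SO(p)$ and $f$ is $1$-Lipschitz in Frobenius norm, then $\|f(O)-\mathbb Ef(O)\|_{\psi_2}\le C/\sqrt p$.*

(b) *Let $\mathcal A$ have diameter at most $t$ and lie in a union of $\binom ds$ subspaces of dimension at most $s$. If a continuous process satisfies $\|G(x)-G(x')\|_{\psi_2}\le\|x-x'\|$ on $\mathcal A$, then $\mathbb E\sup_{x,x'\in\mathcal A}|G(x)-G(x')|^2\le Ckt^2$.*

Part (b) is Dudley's tail bound, with covering numbers at most $\binom ds(Ct/u)^s$ at scale $u\le t$.

**Proposition 5.** *Let $b$ be a unit vector at angle $\alpha\le\pi/2$ from $e_1$. In the coordinates (1), the rule $\operatorname{sign}(b^T(Y,w)-t)$ has loss at most $\alpha/\pi+2|t|$.*

*Proof.* For $u\ge0$, the inequality $e^x\ge1+x$ gives
$$\mathbb Ee^{-uY^2/2}=\frac1{\sqrt{1+u(1-\eta)}}\exp\left(-\frac{u\eta}{2(1+u(1-\eta))}\right)\le\frac1{\sqrt{1+u}}.\tag{7}$$
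The right side is the value for Gaussian $Y$. When $t=0$, the probability of disagreeing with $\operatorname{sign}Y$ is $\mathbb E\Phi(-|Y|\cot\alpha)$. Craig's (1991) formula states that $\Phi(-|x|)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\sin^2u)}du$. By (7), this probability is at most its value for Gaussian $Y$, which is $\alpha/\pi$.

The offset changes the rule only when $|b^T(Y,w)|\le|t|$. The variable $b^T(Y,w)$ has law $\nu_{\eta\cos^2\alpha}$, so (7) with $u=t^{-2}$ bounds the probability of this event by $\sqrt e\,|t|$. $\square$

Write the sample in the coordinates (1) as $U=[\,y,\ W\,]$, and let a subscript $c$ denote centering of columns. The vector $(z_v(X_i))_{i\le n}$ equals $\sqrt n\,r$, where $r$ is the unit vector along
$$U_c(U_c^TU_c)^{-1}A^{-1}v.\tag{8}$$
We regard $T$ as the function $T(r)=n^{-1}\sum_i\cos(\sqrt n\,r_i)$. As $v$ ranges over $s$-sparse vectors, $r$ ranges over a set $\mathcal R$ contained in $\binom ds$ subspaces of dimension $s$. The true mean difference gives
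$$r_0=\Pi y/\|\Pi y\|,$$
where $\Pi$ now denotes the rank $m$ projection onto the complement of $\operatorname{span}(\mathbf 1,W)$. Define
$$\rho(r)=\frac{r^Ty_c}{\|y_c\|},\qquad\varphi(\rho)=e^{\rho^2/2}\,\mathbb E\cos(\rho Y)=e^{\eta\rho^2/2}\cos(\sqrt\eta\rho).$$

**Proposition 6.** *Let $n>\max(d,10)$ and $0\le\eta<1$. Uniformly over $r\in\mathcal R$,*
$$T(r)=e^{-1/2}\varphi(\rho(r))+H(\rho(r))+G(r)+O(1/n).$$
*Here $H(0)=0$, and the Lipschitz constant $\zeta_1$ of $H$ on $[-1,1]$ has $\mathbb E\zeta_1\le C/\sqrt n$. Moreover $\mathbb EG(r_0)^2\le C/n$, and for every $t>0$,*
$$\mathbb E\sup_{r\in\mathcal R,\ \|r-r_0\|\le t}|G(r)-G(r_0)|^2\le\frac{Ckt^2}n.\tag{9}$$

*Proof.* Let $O$ be a uniform rotation fixing $\mathbf 1$ and $y$, and define $G(r)=T(r)-\mathbb E_OT(Or)$. Replacing $W$ by $OW$ preserves the law of the data. By (8), it replaces $(\mathcal R,r_0)$ by $(O\mathcal R,Or_0)$. So we may bound $G$ by conditioning on $(y,W)$ and using the randomness of $O$.

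The gradient of $T$ has norm at most one and is $1$-Lipschitz. Hence $O\mapsto T(Or)$ is $1$-Lipschitz, and $O\mapsto T(Or)-T(Or')$ is $2\|r-r'\|$-Lipschitz. Lemma 2 gives both bounds on $G$.

To compute the mean, put $\widetilde y=\sqrt n\,y_c/\|y_c\|$ and $\rho=\rho(r)$. Let $\xi$ be one coordinate of a uniform point on the sphere of radius $\sqrt{n-2}$ in $\mathbb R^{n-2}$. Then $\sqrt n(Or)_i$ has the law of $\rho\widetilde y_i+x_i\xi$, where
$$x_i^2=(1-\rho^2)\frac{n-1-\widetilde y_i^2}{n-2}\le2 .$$
We have $\mathbb E\xi^{2j}=(2j-1)!!\prod_{l<j}(1+\frac{2l}{n-2})^{-1}$, and the product is within $j^2/(n-2)$ of one. Summing the cosine series gives
$$\mathbb E\cos(x_i\xi)=e^{-x_i^2/2}+O(1/n)=e^{(\rho^2-1)/2}+O\big((1+\widetilde y_i^2)/n\big).$$
Since $\xi$ is symmetric and $\sum_i\widetilde y_i^2=n$, the expansion holds with $H=e^{(\rho^2-1)/2}H_0$, where
$$H_0(\rho)=\frac1n\sum_i\cos(\rho\widetilde y_i)-\mathbb E\cos(\rho Y).$$

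As $H_0(0)=0$, we have $\zeta_1\le2\sup_{|\rho|\le1}|H_0'|$. Replacing $\widetilde y$ by $y$ in $H_0'$ and then integrating the second derivative gives
$$\sup_{|\rho|\le1}|H_0'|\le\frac{2\|\widetilde y-y\|}{\sqrt n}+\int_0^1\Big|\frac1n\sum_iy_i^2\cos(\rho y_i)-\mathbb EY^2\cos(\rho Y)\Big|\,d\rho .$$
The integral has expectation at most $\sqrt{3/n}$. Also $\|\widetilde y-y\|\le|\sqrt n-\|y\||+2\sqrt n|\bar y|$, which has expectation at most $4$. $\square$

Define the event
$$\mathcal E=\Big\{\tfrac m2\le\|\Pi y\|^2\le2m,\quad\tfrac n2\le\|y_c\|^2\le2n,\quad s_{\min}(W_c)\ge\tfrac m{4\sqrt n}\Big\}.$$
Suppose $\delta\le1$, which implies $m\ge5^8$. For a projection of rank $p$ independent of $y$, the squared norm of the projected vector has mean $p$ and variance at most $2p$. The matrix $W_c$ has the singular values of an $(n-1)\times(d-1)$ standard Gaussian matrix. Chebyshev's inequality and Lemma 1(c) give
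$$\mathbb P(\mathcal E^c)\le C/m+e^{-m^2/(32n)}\le Cn/m^2\le C\delta^2.\tag{10}$$

Let $\widehat r$ correspond to $\widehat v$. Its sign affects neither $T$ nor the loss, so we may write
$$\widehat r=r_0\cos\beta+q\sin\beta,\qquad0\le\beta\le\pi/2,$$
with $q$ a unit vector in the column space of $W_c$. Put $\widehat t=\|\widehat r-r_0\|$, so that $\sin\beta\le\widehat t\le\sqrt2\sin\beta$.

**Proposition 7.** *If $\delta\le1$, then $\mathbb E[\widehat t\,\mathbf 1_{\mathcal E}]\le C\delta$.*

*Proof.* By (8), $W_c^T\widehat r$ is proportional to the last $d-1$ coordinates of $A^{-1}\widehat v$. When $\beta>0$, the vector $q$ therefore lies in a union of $\binom ds$ subspaces of dimension at most $s$ that depends on $W$ but not on $y$. Let $\zeta_2$ be the supremum of $|u^Ty|/\sqrt n$ over unit vectors $u$ in this union. Lemma 2(b) gives $\mathbb E\zeta_2\le C\sqrt{k/n}$. With $\rho_0=\rho(r_0)$, on $\mathcal E$ we have
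$$\rho_0^2\ge\epsilon/4,\qquad|\rho(\widehat r)-\rho_0\cos\beta|\le2\zeta_2\widehat t.$$

For $0\le\rho\le1$ and $x=\sqrt\eta\rho$,
$$-\varphi'(\rho)=\sqrt\eta\,e^{x^2/2}\int_0^xu\sin u\,du\ \in\ [\eta^2\rho^3/4,\ 1].$$
So the even function $\varphi$ is $1$-Lipschitz on $[-1,1]$. On $\mathcal E$, for every $\beta\in[0,\pi/2]$,
$$\varphi(\rho_0\cos\beta)-\varphi(\rho_0)\ge\frac{\eta^2\rho_0^4}{16}\sin^2\beta\ge c\lambda^4\epsilon^2\sin^2\beta=\frac c\delta\sqrt{\frac kn}\,\sin^2\beta.\tag{11}$$
Since $T(\widehat r)\le T(r_0)$, Proposition 6 shows that on $\mathcal E$,
$$\frac c\delta\sqrt{\frac kn}\ \widehat t^{\,2}\le(\zeta_1+2\zeta_2)\widehat t+\frac Cn+|G(\widehat r)-G(r_0)|.$$

One of the three terms on the right is at least a third of the left side.

- If it is the first, then $\widehat t\le C\delta(\zeta_1+2\zeta_2)\sqrt{n/k}$, which has expectation at most $C\delta$.
- If it is the second, then $\widehat t^{\,2}\le C\delta/\sqrt{nk}\le C\delta^2$.
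- If it is the third and $2^{j-1}\delta<\widehat t\le2^j\delta$ with $j\ge1$, then $|G(r)-G(r_0)|$ exceeds $c4^j\delta\sqrt{k/n}$ somewhere in $\mathcal R$ within distance $2^j\delta$ of $r_0$. By (9), this has probability at most $C4^{-j}$.

The third case thus contributes at most $\delta+C\sum_{j\ge1}2^j4^{-j}\delta\le C\delta$. $\square$

*Proof of Theorem 1.* Put $\tau_0=\sqrt{d/m}$ and $\alpha_0=\arctan\tau_0=\arcsin\sqrt{d/n}$. Then $\pi/2-\alpha_0=\arcsin\sqrt\epsilon\le\frac\pi2\sqrt\epsilon$. The theorem is therefore trivial if $\delta>1$, and we assume $\delta\le1$.

In the coordinates (1), the estimator is $\operatorname{sign}(b^T((Y,w)-\bar U))$, where $U_cb=\widehat r$ and $\bar U$ is the mean of the rows. Write $b=(b_1,b')$. Applying $\Pi$ and the pseudoinverse $W_c^+$ to $U_cb=\widehat r$ gives
$$b_1=\frac{\cos\beta}{\|\Pi y\|},\qquad b'=-b_1W_c^+y+W_c^+q\,\sin\beta .$$
Let $\alpha$ be the angle between $b$ and $e_1$, and let $\tau=\|W_c^+y\|$. On $\mathcal E\cap\{\beta\le\pi/4\}$,
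$$\tan\alpha\le\tau+\frac{\|\Pi y\|\tan\beta}{s_{\min}(W_c)}\le\tau+\frac{8\widehat t}{\sqrt\epsilon}.$$
The arctangent is concave on $[0,\infty)$ and has derivative $\epsilon$ at $\tau_0$. Hence
$$\alpha\le\alpha_0+\epsilon(\tau-\tau_0)+\sqrt\epsilon\,\big(8\widehat t\,\mathbf 1_{\mathcal E}+3\cdot\mathbf 1_{\mathcal E^c}\big).\tag{12}$$
This also holds outside $\mathcal E\cap\{\beta\le\pi/4\}$. There the last bracket is at least $3$, and $\epsilon\tau_0\le\sqrt\epsilon$, so the right side exceeds $\pi/2$.

By the mean of the inverse Wishart law, $\mathbb E\tau^2=\mathbb E\operatorname{tr}(W_c^TW_c)^{-1}=(d-1)/(m-1)$. Thus $\mathbb E\tau\le\tau_0(1+1/m)$, and $\epsilon(\mathbb E\tau-\tau_0)\le\sqrt\epsilon/m\le\sqrt\epsilon\,\delta$. Taking expectations in (12) and using (10) and Proposition 7 gives
$$\mathbb E\alpha\le\alpha_0+C\sqrt\epsilon\,\delta.$$

Finally, $b$ is a function of $(y,W_c)$, and the mean of the rows of $W$ is independent of these. So $\mathbb E[|b^T\bar U|/\|b\|]\le2/\sqrt n\le2\sqrt\epsilon\,\delta$. Proposition 5 completes the proof. $\square$

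*Proof of the upper bound in Corollary 1.* Reject when $T(\widehat v)<e^{-1/2}-C_1\sqrt{k/n}$. Under the null, (1) holds with $\eta=0$ and an upper triangular $A$, so $r_0\in\mathcal R$ and $\varphi\equiv1$. Proposition 6 gives $\mathbb E\sup_{\mathcal R}|T-e^{-1/2}|\le C\sqrt{k/n}$. For large $C_1$, the type I error is at most $0.05$.

Under the alternative, Proposition 6 and (11) with $\beta=\pi/2$ show that on $\mathcal E$,
$$T(\widehat v)\le T(r_0)\le e^{-1/2}-\frac c\delta\sqrt{\frac kn}+\zeta_1+|G(r_0)|+\frac Cn .$$
By (10) and Markov's inequality, the type II error is at most $0.05$ when $\delta$ is small enough. $\square$

## 6 Conclusion

The logarithmic dependence on dimension found by ASW does not extend to unknown covariances. Sparse mean separation lowers the sample complexity from $d/\lambda^8$ to $d+s\log(ed/s)/\lambda^8$, and no further. Estimating the covariance has two costs. It imposes a loss of about $\pi^{-1}\arcsin\sqrt{d/n}$, and it reduces the sample size available for detecting the clusters from $n$ to $n(1-d/n)^4$.

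Several questions remain. We locate the transition only up to constants, and Theorems 1 and 2 differ by the factor $e^{-\lambda^2/8}$. The estimator searches over sparse vectors, and we make no claim of computational efficiency. The priors in Theorems 2 and 4 have unbounded condition numbers. Theorem 3 shows that bounding the condition number leaves the rate unchanged, but we do not know the exact risk in that case.
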